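# Limits to Variance Reduction by Shadow Functions in Long Tandem Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A shadow function is a control variate for steady-state simulation, built from an approximate solution to Poisson's equation. We determine how much variance the standard constructions can remove when estimating the mean population of $d$ identical exponential queues in series. All bounds are uniform over loads $\rho\in[1/2,1)$.

As $d\to\infty$, the fluid value function with an optimally tuned coefficient reduces the asymptotic variance by a factor tending to $2$. The best possible function of $n$ workloads gives a factor asymptotic to $n+1$ when $n=o(d^{2/3})$.

The gains then saturate. For large $d$ and an absolute constant $\delta>0$, the best factor is of order $\min\{n+1,d^{2/3}\}$ for every $n\le\delta d$. The best polynomial in all $d$ buffer levels, of degree at most $2+(\log d)/20$, gives order $d^{2/3}$. A linear function already attains this order.

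The exponent arises from an exact identity between the energy of the relative value function and the Kardar–Parisi–Zhang fluctuations of one additional customer.

## 1 Introduction

Steady-state simulation of a congested network is slow. In a single queue with load $\rho$, the asymptotic variance of the time-average queue length grows like $(1-\rho)^{-4}$ [1, 17]. One remedy is to apply the generator of the process to an approximate value function and use the result as a control variate [10]. The exact value function would remove all of the variance, so everything depends on the class in which the approximation is sought.

Henderson and Meyn [11, 12] used quadratic functions of the buffer levels, and fluid value functions. They showed that a quadratic is exact for the workload of a single multiclass station. For a network with two stations and loads up to $0.9$, they estimated that the best quadratic reduces variance by a factor of $220$ or more.

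Henderson, Meyn and Tadić [13] call these control variates *shadow functions*. They construct them from workload relaxations, so that the approximation depends on only a few workloads, and they tune parameters by stochastic approximation. They report a factor above $100$ for a network with two stations, and propose the approach for more complex networks.

We ask how far such results can be improved, by any choice of function or parameters within these classes, as the network grows. We know of no earlier lower bound of this kind. The question is answered here for $d$ identical exponential stations in series. The steady-state mean of this network is of course known. Its role is to provide a test case in which we can optimize over entire classes of shadow functions. For large $d$ the results are as follows.

| Approximate value function | Best variance reduction factor |
|---|---|
| Fluid value function $J$ | tends to $1/(\rho^2+(1-\rho)^2)$ |
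| $rJ$, with $r$ tuned | tends to $2$ |
| Any function of $n=o(d^{2/3})$ workloads | asymptotic to $n+1$ |
| Any function of $n\le\delta d$ workloads | order $\min\{n+1,d^{2/3}\}$ |
| Polynomials of degree at most $k$, where $1\le k\le 2+(\log d)/20$ | order $d^{2/3}$ |

The reason for the ceiling $d^{2/3}$ is found in the marginal cost $p_i(x)$ of moving one customer back from station $i+1$ to station $i$. This cost is nonnegative, and its steady-state mean is exactly $v=(1-\rho)^{-2}$. We show that its mean square, averaged over the stations, is of order $v^2d^{1/3}$. A fixed fraction of that mean square must therefore come from rare states. A function that ignores the $i$th workload does not see these states, and a polynomial of low degree cannot concentrate on them.

To obtain the exponent we identify $\sum_i\pi(p_i^2)$ with the mean conditional variance of the time that an additional, second-class customer spends in the network. Fluctuations of order $d^{2/3}$ for such quantities are known from the theory of interacting particles. The closest results are those of Balázs, Cator and Seppäläinen [2] and Balázs and Komjáthy [3], and the link between covariances and second-class particles is also standard [4].

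We need a conditional lower bound, and constants that remain valid as $\rho\uparrow1$, so we prove the fluctuation estimates in full. For this we adapt an identity of Rains [16], the method of Emrah, Janjigian and Seppäläinen [8], and a change of measure in the manner of [5]. The treatment of polynomials follows the use of hypercontractivity by Kahn, Kalai and Linial [15]. What is new is the resulting description of the value function, and the limits it places on simulation.

Section 2 defines the model and states the results. Section 3 analyzes the relative value function and proves the theorems, using fluctuation estimates that are established in Section 4. Section 5 lists open questions.

## 2 Network model & main results

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. Constants implicit in $O(\cdot)$ are also absolute, and logarithms are natural.

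### 2.1 The tandem model

**The Tandem Model.** Customers arrive as a Poisson process of rate $\rho\in[1/2,1)$ and visit stations $1,\dots,d$ in order. Each station has one non-idling exponential server of rate $1$. The buffer levels $Q(t)\in\mathbb Z_+^d$ form a Markov process with generator

$$\mathcal Dh(x)=\rho[h(x+e_1)-h(x)]+\sum_{i=1}^d\mathbb I(x_i>0)\,[h(x-e_i+e_{i+1})-h(x)].$$

Here $e_1,\dots,e_d$ are the unit vectors, and $e_0=e_{d+1}=0$. We write

$$\varepsilon=1-\rho,\qquad v=\varepsilon^{-2},\qquad |x|=x_1+\dots+x_d .$$

The invariant distribution is $\pi(x)=\varepsilon^d\rho^{|x|}$. The population $|x|$ has mean $\gamma=d\rho/\varepsilon$ and variance $d\rho v$. We use $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\pi)$. The process is stationary unless an initial state is indicated by a subscript.

The *workload* of station $i$ is $w_i(x)=x_1+\dots+x_i$. In the fluid model the last station works at full rate until the network is empty. The fluid value function for the cost $|x|$ is therefore

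$$J(x)=\frac{w_d(x)^2}{2(1-\rho)} .$$

Thus a relaxation with a single workload reproduces $J$ exactly.

### 2.2 Shadow functions

The rates are bounded, so for $h\in L^2(\pi)$ the shadow function $-\mathcal Dh$ lies in $L^2(\pi)$ and has mean zero. The corresponding estimator of $\gamma$ is the time average of $|Q(t)|+\mathcal Dh(Q(t))$. Its time-average variance constant (TAVC) is

$$s(h)=\lim_{T\to\infty}\frac1T\operatorname{Var}\int_0^T\big[\,|Q(t)|+\mathcal Dh(Q(t))\big]\,dt .$$

The limit exists by Lemma 3.2 below, and $s(0)$ is the TAVC of the standard estimator. The best variance reduction factor available from a class $\mathcal H\subset L^2(\pi)$ is

$$F(\mathcal H)=\frac{s(0)}{\inf_{h\in\mathcal H}s(h)} .$$

For $I\subset\{1,\dots,d\}$, let $\mathcal H_I$ be the class of *all* functions in $L^2(\pi)$ that depend on $x$ only through $(w_i(x):i\in I)$.

We also need the differences

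$$\nabla_ih(x)=h(x+e_i)-h(x+e_{i+1}),\qquad 0\le i\le d .$$

For $i\ge1$ the two states on the right differ only in the $i$th workload. Consequently,

$$\sum_{i=0}^d\nabla_ih=0\ \text{ for all }h,\qquad \nabla_ih=0\ \text{ for }h\in\mathcal H_I,\ i\notin I\cup\{0\}.\tag{1}$$

### 2.3 Limits to variance reduction

**Theorem 2.1** *For every $d\ge1$ and $\rho\in[1/2,1)$:*

(i) $d^2\le s(0)/(\rho v^2)\le d^2+Cd^{4/3}$.

(ii) *For every set $I$ of $n$ stations,*

$$\frac{(d-n)^2}{n+1}\le\inf_{h\in\mathcal H_I}\frac{s(h)}{\rho v^2}\le\frac{(d-n)^2}{n+1}+Cd^{4/3}.$$

*The upper bound is achieved by a linear function. In particular, $F(\mathcal H_I)/(n+1)\to1$ as $d\to\infty$ with $n=o(d^{2/3})$, uniformly in $I$ and $\rho$.*

(iii) *For $0\le r\le1$,*

$$s(rJ)/s(0)=(1-r\rho)^2+(r\rho)^2+O(d^{-2/3}).$$

*Moreover, $F(\{rJ:r\in\mathbb R\})\to2$ as $d\to\infty$, uniformly in $\rho$.*

The main result is that the term $d^{4/3}$ in (ii) cannot be removed, even from much larger classes.

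**Theorem 2.2** *There are absolute constants $\delta\in(0,1/2)$, $c>0$ and $d_0$ with the following property. Let $d\ge d_0$ and $\rho\in[1/2,1)$. Suppose that $h=h'+h''$, where $h'\in\mathcal H_I$ with $|I|\le\delta d$, and where $h''\in L^2(\pi)$ satisfies one of the following:*

(a) *$h''$ is a polynomial in $x_1,\dots,x_d$ of total degree at most $2+(\log d)/20$;*

(b) *$\|(\nabla_ih''-\delta vd^{1/3})^+\|\le\delta vd^{1/6}$ for $1\le i\le d$.*

*Then*

$$s(h)\ge c\,\frac{d^{4/3}}{(1-\rho)^4}.$$

Condition (b) places no restriction on the form of $h''$. It holds, for example, if the marginal costs assigned by $h''$ never exceed $\delta d^{1/3}$ times the true mean marginal cost $v$.

Combining the two theorems, with $n=d$ in Theorem 2.1 (ii) for the polynomial case, gives matching bounds.

**Corollary 2.3** *Let $d\ge d_0$ and $\rho\in[1/2,1)$. If $|I|=n\le\delta d$, then*

$$c\min\{n+1,d^{2/3}\}\le F(\mathcal H_I)\le C\min\{n+1,d^{2/3}\}.$$

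*If $\mathcal P_k$ is the class of polynomials of degree at most $k$, with $1\le k\le2+(\log d)/20$, then*

$$c\,d^{2/3}\le F(\mathcal P_k)\le C\,d^{2/3}.$$

The order $d^{2/3}$ is attained by $h=v\sum_iw_i$. Its shadow function is $v\sum_i[\mathbb I(x_i>0)-\rho]$, which simply compares the utilization of each server with its known mean.

We have not optimized the constants, and the value of $d_0$ given by the proof is large.

## 3 Structure of the Relative Value Function

### 3.1 An additional customer

Construct the network from the arrival process $A$ and independent unit-rate Poisson processes $S_1,\dots,S_d$ of potential services. Let $N_i(t)$ count departures from station $i$, with $N_0=A$.

We use Burke's theorem [6]: if $Q(0)\sim\pi$, then each $N_j$ is a Poisson process of rate $\rho$. It is independent of the initial contents and service processes downstream of station $j$. Hence stations $j+1,\dots,d$ form a tandem model of length $d-j$.

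For $Q(0)=x$, the reflection formula for a single queue reads

$$N_i(t)=\min\Big\{S_i(t),\ \min_{0\le s\le t}\big[x_i+N_{i-1}(s)+S_i(t)-S_i(s)\big]\Big\}.$$

Iterating gives the usual path representation for queues in series (compare [9]). Define

$$L_j(s,t)=\min_{s=t_{j-1}\le t_j\le\dots\le t_d=t}\ \sum_{i=j}^d[S_i(t_i)-S_i(t_{i-1})],$$

$$U(t)=\min_{1\le j\le d}[L_j(0,t)-w_j(x)],\qquad V(t)=\min_{0\le s\le t}[A(s)+L_1(s,t)].$$

Then

$$H(t):=N_d(t)-|x|=\min\{U(t),V(t)\},\qquad |Q(t)|=A(t)-H(t).\tag{2}$$

Note that $U$ does not depend on $A$, and $V$ does not depend on $x$.

Now run two copies of the network, from $x$ and from $x+e_i$, with the same driving processes. They differ by one customer, who moves on when a potential service occurs at its station and the smaller copy is empty there. Let $\tau^{(i)}$ be the time at which this customer leaves the network. The populations differ by $\mathbb I(\tau^{(i)}>t)$ at time $t$.

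By (2), $|Q(t)|$ is nondecreasing in each initial workload, so

$$\tau^{(1)}\ge\tau^{(2)}\ge\dots\ge\tau^{(d)}\ge\tau^{(d+1)}:=0 .\tag{3}$$

We call $\tau=\tau^{(1)}$ the *exit time*, and write $\tau_d$ when the length of the line matters. Adding a customer at station $1$ lowers $U$ by one and leaves $V$ unchanged. Since both are integers,

$$\{\tau>t\}=\{U(t)\le V(t)\}.\tag{4}$$

In particular, $\tau$ is nondecreasing in $x$ and in $A$.

The next proposition is proved in Section 4, using only the facts above.

**Proposition 3.1** *In the stationary tandem model:*

(i) *$\tau_d$ has finite moments of all orders, and $\mathsf E(\tau_d-dv)^2\le Cv^2d^{4/3}$ for all $d\ge1$.*

(ii) *$\mathsf E\operatorname{Var}(\tau_d\mid Q(0))\ge cv^2d^{4/3}$ whenever $d$ exceeds an absolute constant.*

### 3.2 Poisson's equation and the TAVC

Define the relative value function

$$h_d(x)=\int_0^\infty\big(\mathsf E_x|Q(t)|-\mathsf E_0|Q(t)|\big)\,dt .$$

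The coupling gives $h_d(x+e_i)-h_d(x)=\mathsf E_x\tau^{(i)}$. Adding customers one at a time, and using (3) and the monotonicity of $\tau$, we obtain $0\le h_d(x)\le|x|\,\mathsf E_x\tau$. Thus $h_d\in L^2(\pi)$ by Proposition 3.1 (i).

Applying $\mathcal D$ under the integral, and using $\mathsf E_x|Q(t)|\to\gamma$, gives Poisson's equation

$$\mathcal Dh_d(x)=\gamma-|x| .$$

The marginal costs are

$$\nabla_0h_d(x)=-\mathsf E_x\tau,\qquad p_i(x):=\nabla_ih_d(x)=\mathsf E_x[\tau^{(i)}-\tau^{(i+1)}]\ge0,\quad 1\le i\le d.\tag{5}$$

**Lemma 3.2** *For $u\in L^2(\pi)$, the TAVC of $\mathcal Du(Q(t))$ is $\rho\sum_{i=0}^d\|\nabla_iu\|^2$. Consequently,*

$$s(h)=\rho\sum_{i=0}^d\|\nabla_ih_d-\nabla_ih\|^2 .\tag{6}$$

*Proof.* The martingale $u(Q(T))-u(Q(0))-\int_0^T\mathcal Du(Q(t))\,dt$ has variance equal to the expected sum of its squared jumps. Since $\pi(x+e_i)=\rho\pi(x)$ for $1\le i\le d$, this is $T\rho\sum_{i=0}^d\|\nabla_iu\|^2$. The two boundary terms are bounded in $L^2$ and do not affect the limit. For (6), take $u=h_d-h$, so that $|x|+\mathcal Dh=\gamma-\mathcal Du$. ∎

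**Lemma 3.3** *We have $\mathsf E\tau_d=dv$ and $s(0)=\rho\,\mathsf E\tau_d^2$. Moreover,*

$$\pi(p_i)=v\quad(1\le i\le d),\qquad \sum_{i=1}^d\|p_i\|^2=\mathsf E\operatorname{Var}(\tau_d\mid Q(0)).\tag{7}$$

*Proof.* By Mecke's formula for the Poisson process, $\operatorname{Cov}(A(t),N_d(t))$ is $\rho$ times the integral over $s\in[0,t]$ of the expected increase in $N_d(t)$ caused by inserting an arrival at time $s$. By stationarity this increase is $\mathsf P(\tau\le t-s)$. Both $A(t)$ and $N_d(t)$ have variance $\rho t$, so

$$\operatorname{Var}\big(|Q(t)|-|Q(0)|\big)=\operatorname{Var}\big(A(t)-N_d(t)\big)=2\rho\,\mathsf E\min(\tau,t).$$

Equivalently,

$$\operatorname{Cov}(|Q(0)|,|Q(t)|)=d\rho v-\rho\,\mathsf E\min(\tau,t).$$

The left side tends to zero because the process is irreducible and positive recurrent. Hence $\mathsf E\tau=dv$, and the covariance equals $\rho\,\mathsf E(\tau-t)^+$. Twice its integral over $t\ge0$ is $s(0)=\rho\,\mathsf E\tau^2$.

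By Burke's theorem, $\tau^{(i)}$ has the law of $\tau_{d-i+1}$, so (5) gives $\pi(p_i)=v$. Finally, (6) with $h=0$ gives

$$\mathsf E\tau^2=\mathsf E\big[\mathsf E(\tau\mid Q(0))^2\big]+\sum_{i=1}^d\|p_i\|^2 ,$$

which is the last assertion. ∎

### 3.3 The contribution of a single station

By (7) and Proposition 3.1, the total $\sum_i\|p_i\|^2$ is of order $v^2d^{4/3}$ for large $d$. A workload relaxation could still succeed if a few stations carried most of this total. The next lemma excludes that possibility.

**Lemma 3.4** *For $1\le i\le d$ we have $\|p_i\|^2\le Cv^2d^{1/3}$.*

*Proof.* We compare lines of different lengths. Extend $\pi$ to the infinite product measure, regard $h_k$ as a function of the first $k$ coordinates, and put $h_k=0$ for $k\le0$. Then $\nabla_ih_k=0$ whenever $i>k$.

Let $K\ge M\ge1$. The function $h_K-h_{K-M}$ solves Poisson's equation for the population of stations $K-M+1,\dots,K$. By Burke's theorem and Lemma 3.3, this population has TAVC $\rho\,\mathsf E\tau_M^2$. Apply Lemma 3.2. The term with index $0$ is at least the square of its mean, which is $(Mv)^2$. Hence

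$$\sum_{j=1}^K\|\nabla_jh_K-\nabla_jh_{K-M}\|^2\le\operatorname{Var}\tau_M .\tag{8}$$

Burke's theorem and (5) also show that, for $i\ge1$, $l\ge0$ and every integer $k$,

$$\mathsf E_\pi[\nabla_{i+l}h_{k+l}\mid x_{l+1},x_{l+2},\dots]=(\nabla_ih_k)(x_{l+1},x_{l+2},\dots).$$

Fix $i$ and put $G_k=\nabla_ih_k$. For $i\le k\le K$, take $l=K-k$. Conditional expectation is a contraction, so

$$\|G_k-G_{k-M}\|\le\|\nabla_{i+K-k}h_K-\nabla_{i+K-k}h_{K-M}\| .$$

Square, sum over $k$, apply (8), and let $K\to\infty$. With Proposition 3.1 (i) this gives

$$\sum_{k\in\mathbb Z}\|G_k-G_{k-M}\|^2\le Cv^2M^{4/3}\qquad\text{for every }M\ge1.\tag{9}$$

A dyadic argument turns (9) into a bound on one term. Set

$$B_r=2^{-r}\sum_{l=0}^{2^r-1}G_{d-l},\qquad E_r=2^{-r}\sum_{l=0}^{2^r-1}\big(G_{d-l}-G_{d-l-2^r}\big).$$

Then $B_0=p_i$ and $B_r-B_{r+1}=E_r/2$. By Cauchy–Schwarz and (9),

$$\|E_r\|\le2^{-r/2}\,Cv\,2^{2r/3}=Cv\,2^{r/6}.$$

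Let $r_*$ be the least $r\ge0$ with $2^r\ge d$. Since $G_k=0$ for $k\le0$, we have $B_{r_*}=E_{r_*}$. Therefore $\|p_i\|\le\sum_{r=0}^{r_*}\|E_r\|\le Cvd^{1/6}$. ∎

### 3.4 Polynomials

The following moment bound must be uniform in both $d$ and $\rho$. We derive it from Gaussian hypercontractivity: a polynomial $\Psi$ of degree at most $m$ in independent standard Gaussian variables satisfies $\|\Psi\|_4\le3^{m/2}\|\Psi\|_2$ [14, Chapter 5].

**Lemma 3.5** *If $\psi$ is a polynomial of degree at most $k$, then $\|\psi\|_{L^4(\pi)}^2\le18^k\|\psi\|^2$.*

*Proof.* We use the classical correspondence between Laguerre and Meixner polynomials. Let $Y$ be a unit exponential variable and, given $Y$, let $X$ be Poisson with mean $\rho Y/\varepsilon$. Then $\mathsf P(X=m)=\varepsilon\rho^m$. Given $X=m$, the variable $Y$ is gamma distributed with shape $m+1$ and scale $\varepsilon$.

The orthonormal Laguerre polynomials $\Lambda_j$ have generating function $(1-z)^{-1}e^{-yz/(1-z)}$. The function $M_j(m)=\mathsf E[\Lambda_j(Y)\mid X=m]$ is a polynomial of degree exactly $j$. For small $z$ and $z'$, direct calculation gives

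$$\sum_jM_j(m)z^j=\frac{(1-z)^m}{(1-\rho z)^{m+1}},\qquad \sum_{j,l}\mathsf E[M_j(X)M_l(X)]\,z^j(z')^l=\frac1{1-\rho zz'} .$$

So the $M_j$ are orthogonal, with $\mathsf E[M_j(X)^2]=\rho^j$.

Take $d$ independent copies of $(X,Y)$ and expand $\psi$ in products of the $M_j$. Replacing each $M_j(X_i)$ by $\Lambda_j(Y_i)$ yields a polynomial $\Psi$ with

$$\psi=\mathsf E[\Psi\mid X_1,\dots,X_d],\qquad \|\Psi\|_2^2\le\rho^{-k}\|\psi\|^2 .$$

Each $Y_i$ has the law of half the sum of two squared standard Gaussians, so $\Psi$ has Gaussian degree at most $2k$. Hence

$$\|\psi\|_4^2\le\|\Psi\|_4^2\le9^k\rho^{-k}\|\psi\|^2\le18^k\|\psi\|^2 .\qquad∎$$

### 3.5 Proofs of the theorems

*Proof of Theorem 2.1.* Part (i) follows from Lemma 3.3 and Proposition 3.1 (i).

For (ii), let $h\in\mathcal H_I$ and $u=h_d-h$. At each of the $d-n$ stations outside $I$, the difference $\nabla_iu=p_i$ has mean $v$. By (1), the means of the other $n+1$ differences sum to $-(d-n)v$. Their squared norms therefore sum to at least $(d-n)^2v^2/(n+1)$, and (6) gives the lower bound.

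For the upper bound take

$$h=v\,\frac{d+1}{n+1}\sum_{i\in I}w_i .$$

Each of those $n+1$ means now equals $-(d-n)v/(n+1)$. The differences $\nabla_ih$ are constant, and Lemma 3.3 gives $\sum_{i=0}^d\operatorname{Var}_\pi(\nabla_ih_d)=\operatorname{Var}\tau-dv^2$. Thus

$$\frac{s(h)}\rho=\frac{(d-n)^2v^2}{n+1}+\operatorname{Var}\tau-nv^2 ,$$

and Proposition 3.1 (i) completes the proof of (ii).

For (iii), we have $\nabla_dJ=-\nabla_0J=(2|x|+1)/(2\varepsilon)$, and the other differences of $J$ vanish. This function has mean $\rho dv+O(v)$ and variance $d\rho v^2$. Split each term of (6) into a squared mean and a variance. The squared means at $i=0$ and $i=d$ contribute

$$d^2v^2\big[(1-r\rho)^2+(r\rho)^2\big]+O(dv^2).$$

All remaining contributions total $O(v^2d^{4/3})$. Dividing by (i) gives the stated formula.

The choice $r=1/(2\rho)$ gives a factor tending to $2$. No choice of $r$ does better in the limit, by (ii) with $I=\{d\}$. ∎

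*Proof of Theorem 2.2.* Put $a_i=\nabla_ih''$. All sums below run over $i\in\{1,\dots,d\}\setminus I$. By (1) and (6),

$$\frac{s(h)}\rho\ge\sum_i\|p_i-a_i\|^2=\sum_i\|p_i\|^2-\sum_i\big(2\langle p_i,a_i\rangle-\|a_i\|^2\big).\tag{10}$$

By (7), Proposition 3.1 (ii) and Lemma 3.4, the first sum on the right is at least $(c_1-C\delta)v^2d^{4/3}$, where $c_1>0$ is absolute. It remains to bound the second sum.

In case (a), $a_i$ is a polynomial of degree at most $k=\lfloor1+(\log d)/20\rfloor$. Since $p_i\ge0$, its $L^1$ norm is $v$. Interpolation gives $\|p_i\|_{4/3}^2\le v\|p_i\|\le Cv^2d^{1/6}$. By Hölder's inequality and Lemma 3.5,

$$2\langle p_i,a_i\rangle-\|a_i\|^2\le2\cdot18^{k/2}\|p_i\|_{4/3}\|a_i\|-\|a_i\|^2\le18^k\|p_i\|_{4/3}^2\le Cv^2d^{0.32},$$

because $(\log18)/20+1/6<0.32$. The second sum in (10) is then at most $Cv^2d^{1.32}$.

In case (b), use $p_i\ge0$ and $a_i\le\delta vd^{1/3}+(a_i-\delta vd^{1/3})^+$ to obtain

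$$\langle p_i,a_i\rangle\le\delta v^2d^{1/3}+\|p_i\|\,\delta vd^{1/6}\le C\delta v^2d^{1/3}.$$

The second sum in (10) is then at most $C\delta v^2d^{4/3}$.

Choose $\delta$ small and then $d_0$ large. In both cases $s(h)/\rho\ge\frac12c_1v^2d^{4/3}$. ∎

The estimators in [13] run in discrete time. Consider the uniformized chain $Pu=u+\mathcal Du/\nu$ with $\nu\ge2(d+1)$. For $u=h_d-h$, the TAVC of $|x|+\mathcal Dh$ along this chain is

$$\nu^2\big(\|u\|^2-\|Pu\|^2\big)=\nu s(h)-\|\mathcal Du\|^2 ,$$

where we used $s(h)=-2\langle u,\mathcal Du\rangle$. Cauchy–Schwarz gives $\|\mathcal Du\|^2\le(d+1)s(h)$. The discrete TAVC thus lies between $\nu s(h)/2$ and $\nu s(h)$, and Corollary 2.3 holds for this chain as well.

The limiting variance in Theorems 3.1 (iii) and 3.2 (ii) of [13] is the TAVC of one member of the chosen family. Adaptive tuning within the classes considered here is therefore subject to the same bounds.

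## 4 Fluctuations of the Exit Time

We now prove Proposition 3.1. For $\sigma,\lambda\in(0,1)$, let $\mathsf P_{\sigma,\lambda}$ denote the law under which arrivals have rate $\lambda$ and $Q(0)$ has distribution $(1-\sigma)^d\sigma^{|x|}$. Thus $\mathsf P=\mathsf P_{\rho,\rho}$. Fix $t>0$, abbreviate $H=H(t)$, $U=U(t)$ and $V=V(t)$, and put

$$\Phi(\sigma)=\sigma t+d\log(1-\sigma),\qquad m(\sigma)=d(1-\sigma)^{-2}.$$

### 4.1 Tail bounds

Change the initial parameter from $\sigma$ to $\lambda$, and recall that $H=N_d(t)-|Q(0)|$. Since $N_d(t)$ is Poisson under $\mathsf P_{\lambda,\lambda}$,

$$\mathsf E_{\sigma,\lambda}\Big[\Big(\frac\sigma\lambda\Big)^{H}\Big]=\Big(\frac{1-\sigma}{1-\lambda}\Big)^d\,\mathsf E_{\lambda,\lambda}\Big[\Big(\frac\sigma\lambda\Big)^{N_d(t)}\Big]=e^{\Phi(\sigma)-\Phi(\lambda)}.\tag{11}$$

This is the counterpart of Rains' identity, as derived in [8, Proposition 2.1].

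**Lemma 4.1** *Let $0<\sigma_1<\sigma_2<\sigma_3<1$, with $\sigma_2=\sigma_1^\theta\sigma_3^{1-\theta}$. Set $\Delta=\theta\Phi(\sigma_1)+(1-\theta)\Phi(\sigma_3)-\Phi(\sigma_2)$. Then*

$$\mathsf P_{\sigma_2,\sigma_1}(\tau>t)\le e^{-\Delta},\qquad \mathsf P_{\sigma_3,\sigma_2}(\tau\le t)\le e^{\Delta}.$$

*Proof.* By (4), $H=U$ on $\{\tau>t\}$. Hence

$$\mathbb I(\tau>t)\le\big[(\sigma_2/\sigma_1)^{H}\big]^\theta\big[(\sigma_2/\sigma_3)^{U}\big]^{1-\theta}.$$

Apply Hölder's inequality under $\mathsf P_{\sigma_2,\sigma_1}$. The expectation of the first bracket is given by (11). The law of $U$ does not depend on the arrival rate, so the second expectation may be computed under $\mathsf P_{\sigma_2,\sigma_3}$. Since $U\ge H$ and $\sigma_2<\sigma_3$, it is at most $e^{\Phi(\sigma_2)-\Phi(\sigma_3)}$. This proves the first bound.

Similarly, $H=V$ on $\{\tau\le t\}$, so

$$\mathbb I(\tau\le t)\le\big[(\sigma_1/\sigma_2)^{V}\big]^\theta\big[(\sigma_3/\sigma_2)^{H}\big]^{1-\theta}.$$

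Apply Hölder's inequality under $\mathsf P_{\sigma_3,\sigma_2}$. The law of $V$ does not depend on the initial distribution, so the first expectation may be computed under $\mathsf P_{\sigma_1,\sigma_2}$. Now use $V\ge H$ and (11). ∎

To evaluate $\Delta$, note that the second derivative of $\Phi$ with respect to $\log\sigma$ is $\sigma(t-m(\sigma))$. Taylor's formula gives

$$\Delta=\int_{\sigma_1}^{\sigma_3}\omega(\sigma)\,[t-m(\sigma)]\,d\sigma,\qquad \omega(\sigma)=\min\Big\{\theta\log\frac\sigma{\sigma_1},\,(1-\theta)\log\frac{\sigma_3}\sigma\Big\}.\tag{12}$$

When $\theta=1/2$,

$$\int_{\sigma_1}^{\sigma_3}\omega(\sigma)\,d\sigma=\tfrac12(\sqrt{\sigma_3}-\sqrt{\sigma_1})^2\ge\tfrac18(\sigma_3-\sigma_1)^2.\tag{13}$$

**Lemma 4.2** *Let $\lambda\in[1/4,1)$, $b>0$ and $a=\min\{b/(12d),1/2\}$. Under $\mathsf P_{\lambda,\lambda}$, each of the events*

$$\{(1-\lambda)^2\tau>d+b\},\qquad\{(1-\lambda)^2\tau\le d-b\}$$

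*has probability at most $\exp(-a^2b/16)$.*

*Proof.* For the first event take $t=(d+b)(1-\lambda)^{-2}$, $\theta=1/2$, $\sigma_1=\lambda$ and $\sigma_3=\lambda+(1-\lambda)a$. We have $(1-a)^{-2}\le1+6a$, so

$$t-m(\sigma)\ge\tfrac12b(1-\lambda)^{-2}\qquad\text{on }[\sigma_1,\sigma_3].$$

By (12) and (13), $\Delta\ge a^2b/16$. Since $\tau$ is nondecreasing in the initial state,

$$\mathsf P_{\lambda,\lambda}(\tau>t)\le\mathsf P_{\sigma_2,\sigma_1}(\tau>t)\le e^{-\Delta}.$$

For the second event we may assume $b<d$, so that $a<1/12$. Take $t=(d-b)(1-\lambda)^{-2}$, $\theta=1/2$, $\sigma_3=\lambda$ and $\sigma_1=\lambda-(1-\lambda)a>0$. We have $(1+a)^{-2}\ge1-2a$, so $t-m(\sigma)\le-\frac12b(1-\lambda)^{-2}$ on $[\sigma_1,\sigma_3]$. Hence $\Delta\le-a^2b/16$. Since $\tau$ is nondecreasing in the arrivals,

$$\mathsf P_{\lambda,\lambda}(\tau\le t)\le\mathsf P_{\sigma_3,\sigma_2}(\tau\le t)\le e^{\Delta}.\qquad∎$$

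*Proof of Proposition 3.1 (i).* With $\lambda=\rho$, Lemma 4.2 gives

$$\mathsf P(|\tau-dv|>bv)\le2e^{-cb^3/d^2}+2e^{-cb}.$$

All moments are therefore finite. Integrating against $2b\,db$ gives $\mathsf E(\tau-dv)^2\le Cv^2d^{4/3}$. ∎

### 4.2 The conditional variance

The idea is to reduce the arrival rate slightly over an initial period. This shifts the exit time by order $vd^{2/3}$, while the likelihood ratio has bounded second moment and does not involve $Q(0)$.

*Proof of Proposition 3.1 (ii).* Let $\eta=Kd^{-1/3}$, where the absolute constant $K$ is chosen in Step 3. We take $d$ large enough that $\eta$ is below a small absolute constant. Set

$$\lambda=\rho e^{-2\varepsilon\eta},\qquad t=dv(1-\rho\eta/3),\qquad t'=dv(1-\rho\eta/6),\qquad R=5dv\eta .$$

Then $\lambda\ge1/4$ and $R<t$. Uniformly in $\rho$ and in $|y|\le2\varepsilon\eta$,

$$m(\rho e^y)=dv\big(1+2\rho y/\varepsilon+O(\eta^2)\big).\tag{14}$$

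**Step 1: Reducing the arrival rate permanently.** Apply Lemma 4.1 with $\sigma_1=\lambda$, $\sigma_2=\rho$, $\sigma_3=\rho e^{\varepsilon\eta}$ and $\theta=1/3$.

In the variable $y=\log(\sigma/\rho)$, the graph of $\omega$ is a triangle over $[-2\varepsilon\eta,\varepsilon\eta]$. Its area is $(\varepsilon\eta)^2$, and its centroid lies at $y=-\varepsilon\eta/3$. Also $d\sigma=\rho(1+O(\eta))\,dy$. By (12) and (14),

$$\Delta=\rho(\varepsilon\eta)^2\,dv\Big(-\frac{\rho\eta}3+\frac{2\rho\eta}3+O(\eta^2)\Big)=\rho^2d\eta^3\Big(\frac13+O(\eta)\Big)\ge cK^3 .$$

Hence

$$\mathsf P_{\rho,\lambda}(V<U)\ge1-e^{-cK^3}.\tag{15}$$

**Step 2: Only early arrivals matter.** Put $V_R=\min_{0\le s\le R}[A(s)+L_1(s,t)]$. The event $\{V<V_R\}$ does not involve $Q(0)$, so its probability under $\mathsf P_{\rho,\lambda}$ may be computed under $\mathsf P_{\lambda,\lambda}$.

On this event, either $U\le V$ or $V<\min\{U,V_R\}$. The first case is the event $\{\tau>t\}$. In the second case, (2) shows that inserting an arrival at time $R$ increases $H$, and hence $N_d(t)$. By stationarity, this has probability at most $\mathsf P_{\lambda,\lambda}(\tau\le t-R)$. Therefore

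$$\mathsf P_{\rho,\lambda}(V<V_R)\le\mathsf P_{\lambda,\lambda}(\tau>t)+\mathsf P_{\lambda,\lambda}(\tau\le t-R).$$

By (14), $t-m(\lambda)=dv\,(11\rho\eta/3+O(\eta^2))$, which lies between $dv\eta$ and $4dv\eta$. Thus

$$t\ge m(\lambda)+dv\eta,\qquad t-R\le m(\lambda)-dv\eta .$$

Since $(1-\lambda)^2v\ge1$, Lemma 4.2 with $b=d\eta$ gives

$$\mathsf P_{\rho,\lambda}(V<V_R)\le2e^{-cK^3}.\tag{16}$$

Let $\mathsf P'$ be the law with $Q(0)\sim\pi$ and with arrival rate $\lambda$ on $[0,R]$ and $\rho$ afterwards. The pair $(U,V_R)$ has the same law under $\mathsf P'$ as under $\mathsf P_{\rho,\lambda}$, and $V\le V_R$ always. By (4), (15) and (16),

$$\mathsf P'(\tau\le t)\ge\mathsf P'(V_R<U)\ge1-3e^{-cK^3}.$$

**Step 3: Returning to the stationary law.** Lemma 4.2, applied at load $\rho$ with $b=\rho d\eta/6$, gives $\mathsf P(\tau\le t')\le e^{-cK^3}$. Fix $K$ so large that

$$\mathsf P'(\tau>t)\le\tfrac18,\qquad \mathsf P(\tau\le t')\le\tfrac18 .$$

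By Markov's inequality, there is a set of initial states of $\pi$-measure at least $1/2$ on which

$$\mathsf P'_x(\tau\le t)\ge\tfrac12\qquad\text{and}\qquad\mathsf P_x(\tau>t')\ge\tfrac12 .$$

The likelihood ratio of $\mathsf P'_x$ with respect to $\mathsf P_x$ is $(\lambda/\rho)^{A(R)}e^{(\rho-\lambda)R}$. For every $x$, its second moment is

$$\exp\big((\rho-\lambda)^2R/\rho\big)\le\exp(4\varepsilon^2\eta^2R)=e^{20K^3}.$$

By Cauchy–Schwarz, $\mathsf P_x(\tau\le t)\ge\frac14e^{-20K^3}$ on the same set of states. Comparing two conditionally independent copies of $\tau$, we obtain on that set

$$\operatorname{Var}(\tau\mid Q(0)=x)\ge(t'-t)^2\,\mathsf P_x(\tau\le t)\,\mathsf P_x(\tau>t')\ge\tfrac18e^{-20K^3}(t'-t)^2 .$$

Finally, $t'-t\ge Kvd^{2/3}/12$. Averaging over $\pi$ completes the proof. ∎

## 5 Conclusions and Future Research

For a single exponential queue, the fluid value function plus a linear correction removes all of the variance. For a long line of identical queues, no polynomial of bounded degree improves on a linear function by more than a constant factor. This remains true after adding an arbitrary function of a small fixed fraction of the workloads. Within these classes the TAVC keeps the heavy-traffic order $(1-\rho)^{-4}$.

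The obstruction lies in the relative value function, whose marginal costs are large on rare states. By Theorem 2.2 (b), any approximation that passes the ceiling $d^{2/3}$ must itself assign marginal costs at least of order $d^{1/3}$ times their true mean. The theorems do not rule out such approximations. In particular, they do not cover every piecewise quadratic function of all the buffer levels.

Several questions remain open:

- Does the ceiling persist for $n\le\beta d$ workloads, for every fixed $\beta<1$? A lower bound on the individual norms $\|p_i\|$ would settle this.
- Is logarithmic degree the true threshold, so that polynomials of degree $C\log d$ pass the ceiling for large $C$?
- Can learned value functions, such as those used as control variates in [7], find the rare states at acceptable cost?
- Which unbalanced lines and multiclass networks have a similar ceiling? Our proof relies on Burke's theorem and on identical stations.
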